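# Optimal Risk-Sensitive Algorithms for the Bahncard Problem: Existence, Uniqueness, and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator who must time a one-off investment, such as accepting a peak charge in exchange for cheaper electricity, may care more about tail cost than about mean cost. Himmelreich, Christianson, and Wierman model this decision as a Bahncard problem under the Conditional Value-at-Risk (CVaR). Their optimality theorem is conditional on a differential equation producing a valid distribution, and they leave existence and uniqueness open. We settle both questions and prove: (1) for *every* law-invariant coherent risk measure under which rare events have vanishing risk, exactly one strategy is optimal, and it is the only strategy whose ratio is the same on all instances; (2) for $\mathrm{CVaR}_\delta$, this strategy has an explicit three-phase form, and its ratio has a closed form on an interval of risk levels; (3) at discount factor $\beta$, its advantage over deterministic algorithms is $\Theta(e^{-\kappa(\beta)/(1-\delta)})$ for an explicit $\kappa(\beta)$, exponentially larger than that of the known closed-form algorithms; and (4) a simple learning-augmented algorithm has exactly optimal consistency for every prediction, at every robustness level of at least $2.62$.

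## 1. INTRODUCTION

Many operational decisions weigh a running expense against an investment that reduces it. Peak-aware dispatch in microgrids is one example [13], and the Bahncard problem [6] is the standard abstraction. When the investment permanently multiplies the running expense by $\beta$, the best deterministic competitive ratio is $2-\beta$, and the best ratio in expectation is $e/(e-1+\beta)$ [6, 11].

Guarantees in expectation say little about an unlucky run. One remedy is to constrain tail probabilities [5, 4, 2]. Another, due to Christianson et al. [3], is to replace expected cost by its CVaR. For ski rental ($\beta=0$), they show that the optimal strategy is unique, has the same ratio on all instances, and solves a delay differential equation. Their proof first reduces to purchases made by the break-even time.

That reduction fails when $\beta>0$, the case studied by Himmelreich et al. [7]. They characterize the best continuous strategy that buys by the break-even time or never (their Theorem 3.1), and give a closed-form strategy of this kind (Theorem 3.2). Without the restriction, they show that the solution of a delay differential equation is an optimal continuous strategy *provided* that it is a valid distribution function at the optimal ratio (Theorem 3.3). They do not prove that a ratio with a valid solution exists or is unique, and their bisection search is supported by numerical evidence. Uniqueness cannot be taken for granted: under tail-probability constraints, the same problem can have several optimal strategies [4].

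We have two aims: to *solve the risk-sensitive Bahncard problem unconditionally, over all strategies and for general risk measures*, and to *quantify sharply what randomization and predictions are worth in it*.

Our construction buys as early as the target ratio permits. This greedy idea, combined with bisection, appears in [5, 4] for tail constraints. We implement it with a greatest-subsolution argument in the style of Perron's method. Theorem numbers from [7] refer to the extended abstract. We did not have access to the full version, where the equation of their Theorem 3.3 is displayed, so we derive our equations directly and use no result of [7] in the proofs.

## 2. BACKGROUND

We first specify the risk measures, then the problem and its performance metrics.

**Definition 2.1.** *Let $\mathcal G$ be a nonempty family of concave nondecreasing functions $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$, and let $\omega=\sup_{g\in\mathcal G}g$. For a bounded random cost $Y\ge0$, set*
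$$\rho[Y]=\sup_{g\in\mathcal G}\int_0^\infty g(\mathbb P(Y>t))\,dt .$$
*We call $\rho$ admissible if $\omega(u)\to0$ as $u\downarrow0$.*

On an atomless probability space, every law-invariant coherent risk measure has this form [9, 8], and $\omega(u)$ is the risk of a unit loss of probability $u$. The single function $g(u)=\min\{u/(1-\delta),1\}$ gives $\mathrm{CVaR}_\delta$, for $\delta\in[0,1)$. Every spectral risk measure with an integrable spectrum is also admissible. Each such $\rho$ is monotone, commutes with adding constants and with positive scaling, and satisfies $\rho[Y]\ge\mathbb E[Y]$.

In the Bahncard problem with permanent discount, one pays at rate $1$ until buying a card at price $C$, and at rate $\beta\in(0,1)$ afterwards. The duration is unknown. We measure time and cost in units of $C/(1-\beta)$, so the break-even time is $1$. With purchase time $x\in[0,\infty]$ and duration $s$, the cost is
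$$\beta s+(1-\beta)K(x,s),\qquad K(x,s)=\begin{cases}1+x,&x\le s,\\ s,&x>s.\end{cases}$$
The offline optimum is $\mathrm{Opt}(s)=\beta s+(1-\beta)\min\{s,1\}$.

A *strategy* is the right-continuous distribution function $F$ of a purchase time $X\in[0,\infty]$. Atoms are allowed, $F=0$ on $(-\infty,0)$, and $F(\infty)$ denotes $\mathbb P(X<\infty)$.

**Definition 2.2.** *The $\rho$-competitive ratio of $F$ is $\sup_{s>0}\rho[\beta s+(1-\beta)K(X,s)]/\mathrm{Opt}(s)$. Its infimum over all strategies is $\alpha^*$.*

For $\rho=\mathrm{CVaR}_\delta$, this is the $\delta$-CR of [3, 7]. We parametrize ratios as
$$\alpha=1+(1-\beta)\gamma,\qquad \alpha^*=1+(1-\beta)\gamma^*,$$
with $\gamma\geq 0$. Let $R_F(s)=\rho[K(X,s)]$. Then $F$ has ratio at most $\alpha$ exactly when, for all $s>0$,
$$R_F(s)\le B_\gamma(s):=\begin{cases}(1+\gamma)s,&s\le1,\\ 1+\gamma+\beta\gamma(s-1),&s\ge1.\end{cases}$$
We call such an $F$ *$\gamma$-feasible*. Note that $B_\gamma$ is concave.

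**Definition 2.3.** *A strategy $F$ is $\gamma$-tight if it is continuous on $\mathbb R$ and $R_F(s)=B_\gamma(s)$ at every $s\ge0$ with $F(s)<1$.*

**Definition 2.4.** *A learning-augmented algorithm assigns a strategy to each predicted duration $y>0$. It is $\alpha$-robust if all these strategies have $\rho$-competitive ratio at most $\alpha$. Its consistency at $y$ is its expected cost when prediction and duration both equal $y$, divided by $\mathrm{Opt}(y)$.*

## 3. RESULTS

Our main theorem removes the validity hypothesis and the restriction to continuous strategies from [7, Theorem 3.3], and it applies to all admissible risk measures.

**Theorem 3.1.** *Let $\rho$ be admissible and $\beta\in(0,1)$.*

1. *A $\gamma$-tight strategy exists if and only if $\gamma\ge\gamma^*$. It is then unique, and we denote it by $F_\gamma$. It is $\gamma$-feasible, and $F\le F_\gamma$ for every $\gamma$-feasible $F$.*
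2. *$F_\gamma$ reaches $1$ at a finite time if and only if $\gamma>\gamma^*$.*
3. *$F^*=F_{\gamma^*}$ is the only optimal strategy. Moreover, $(\gamma^*,F^*)$ is the only pair $(\gamma,F)$ with $R_F(s)=B_\gamma(s)$ for all $s\ge0$.*

This justifies bisection. Below the optimum there is no tight strategy, and above it the tight strategy runs out of probability mass in finite time.

For CVaR, the solution can be made explicit. Let $\gamma_0=1/(e-1+\beta)$. Given $\gamma\in[\gamma_0,1)$, build a function $H=H_\gamma$, equal to zero on $(-\infty,0]$, as follows.

- **Phase 1.** Set $H(s)=\gamma(e^s-1)$ for $0\le s\le\min\{1,\log(1+1/\gamma)\}$.
- **Phase 2.** If $\gamma\le1/(e-1)$, set $\tau=1$ and skip this phase. Otherwise, continue the inverse $\phi=H^{-1}$ from $u=1$ by
$$\phi'(u)=\frac{\phi(u)-\phi(u-1)}{a(u)},\qquad a(u)=\begin{cases}1+\gamma,&\phi(u)<1,\\ \beta\gamma,&\phi(u)\ge1.\end{cases}\tag{1}$$
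Stop at the first $u$ with $\phi(u)-\phi(u-1)=1$, and set $\tau=\phi(u)$.
- **Phase 3.** Continue from time $\tau$ by
$$H'(s)=H(s)-H(s-1)-(1-\beta\gamma).\tag{2}$$
Stop at the first time $\sigma=\sigma_\gamma\ge\tau$ at which the right side vanishes.

Up to time $1$, this is a rescaling of the equation in [3, Theorem 7] and [7, Theorem 3.1]. The construction does not involve $\delta$, which is instead read off from its endpoint.

**Theorem 3.2.** *The construction terminates for every $\gamma\in[\gamma_0,1)$, with $1\le\sigma_\gamma<1+\gamma/(1-\beta\gamma)$. The map $M(\gamma)=H_\gamma(\sigma_\gamma)+\beta\gamma$ is a continuous increasing bijection from $[\gamma_0,1)$ onto $[1,\infty)$. For $\rho=\mathrm{CVaR}_\delta$,*
$$\gamma^*=M^{-1}\Big(\frac1{1-\delta}\Big),\qquad F^*(s)=(1-\delta)\,H_{\gamma^*}\big(\min\{s,\sigma_{\gamma^*}\}\big).$$
*The support of $F^*$ is $[0,\sigma_{\gamma^*}]\cup\{\infty\}$, its mass at $\infty$ is $(1-\delta)\beta\gamma^*$, and $\sigma_{\gamma^*}>1$ whenever $\delta>0$. If $0<\delta\le\frac{e^\beta-1}{e^\beta+e-2}$, then*
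$$\alpha^*=1+\frac{1-\beta}{W_0\big(k\,e^{k+e-1+\beta}\big)-k},\qquad k=\frac{1-\delta}{\delta},\tag{3}$$
*where $W_0$ is the principal branch of the Lambert function.*

Thus every strategy supported on $[0,1]\cup\{\infty\}$ is suboptimal as soon as $\delta>0$. We next measure the difference at high risk levels. Let $c\approx1.25643$ be the positive root of $e^c=1+2c$. For $b\in(0,1)$, define $\nu(b)>0$ and $\kappa(b)\in(0,c)$ by
$$\frac{1-e^{-\nu(b)}}{\nu(b)}=b,\qquad \frac1{\kappa(b)}=\frac1c+\frac1{\nu(b)}.$$

**Theorem 3.3.** *For $\rho=\mathrm{CVaR}_\delta$ and all $\delta\in[0,1)$,*
$$2-\beta-\alpha^*=\Theta\big(e^{-\kappa(\beta)/(1-\delta)}\big),$$
*with constants depending only on $\beta$. In contrast, every strategy supported on $[0,1]\cup\{\infty\}$ has ratio at least $2-\beta-O(e^{-c/(1-\delta)})$.*

For example, $\kappa(1/2)\approx0.70$. The second statement covers the algorithms of [7, Theorems 3.1 and 3.2].

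Finally, we turn to predictions. The algorithm of [7, Theorem 3.4] has consistency $1+\Theta(1/\alpha)$ at robustness $\alpha$. Exact trade-offs are known for risk-neutral ski rental [12, 1], and optimality for each individual prediction was proposed in [10].

**Theorem 3.4.** *Let $\rho$ be admissible, $\alpha=1+(1-\beta)\gamma\ge\alpha^*$, and $X\sim F_\gamma$. Every $\alpha$-robust algorithm has consistency at $y$ at least*
$$C_\gamma(y)=\frac{\beta y+(1-\beta)\,\mathbb E[\min\{1+X,y\}]}{\mathrm{Opt}(y)}.$$
*Suppose $\gamma-1/\gamma\ge1-\beta$, which holds whenever $\alpha\ge(3+\sqrt5)/2$. Then the algorithm that buys at $X$ if $X\le y-1$, and at $1+1/\gamma$ otherwise, is $\alpha$-robust and attains $C_\gamma(y)$ for every $y$. As $\alpha\to\infty$,*
$$\sup_yC_\gamma(y)=1+(1+o(1))\,\frac{(1-\beta)^2}{\alpha}\int_0^1\omega(u)\,du .$$
*For $\mathrm{CVaR}_\delta$, the integral equals $(1+\delta)/2$.*

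We leave open (a) the exact trade-off when $\gamma-1/\gamma<1-\beta$, where we prove only the lower bound, and (b) the case of cards that expire.

## 4. PROOFS

### 4.1 Proof of Theorem 3.1

For $g\in\mathcal G$ and $0\le u\le v\le1$, concavity gives
$$(1-\omega(u))(v-u)\le g(v)-g(u)\le\min\{\omega(v-u),\,(v-u)/u\},\tag{4}$$
where the last term is omitted if $u=0$. In particular, $\omega$ is continuous.

The probability that $K(X,s)>t$ is $1-F(t-1)$ for $t<s$, is $F(s)-F(t-1)$ for $s\le t<s+1$, and is zero afterwards. Hence $R_F=\sup_gR_F^g$, where
$$R_F^g(s)=\int_{-1}^{s-1}g(1-F(t))\,dt+\int_{s-1}^{s}g(F(s)-F(t))\,dt.\tag{5}$$
By (4), $R_F^g$ and $R_F$ are right-continuous, and continuous wherever $F$ is. Feasibility therefore extends to $s=0$, where it says that $F(0)=0$.

**Lemma 4.1.** *Let $F,G$ be strategies and $s,\eta\ge0$.*

- *(a) If $G\ge F$ on $[0,s)$ and $G(s)\le F(s)+\eta$ with $\eta\le 1$, then $R_G(s)\le R_F(s)+\omega(\eta)$.*
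- *(b) If $F\equiv p$ on an interval in $[0,\infty)$, then $R_F$ is convex and $\omega(1-p)$-Lipschitz there.*
- *(c) $R_F(s)/s\to\omega(1-F(\infty))$ as $s\to\infty$.*
- *(d) If $F_n$ is $\gamma_n$-feasible and $\gamma_n\to\gamma$, then a subsequence converges almost everywhere to a $\gamma$-feasible strategy.*
- *(e) If $F$ is $\gamma$-feasible and $R_F=B_\gamma$ on $[0,s)$, then $F$ is continuous at $s$.*

*Proof.* Part (a) follows from (4) and (5).

For (b), $R_F^g$ is Lipschitz on the interval, with almost-everywhere derivative $g(1-F(s-1))-g(p-F(s-1))$. This lies in $[0,\omega(1-p)]$ and is nondecreasing in $s$ by concavity. Now take the supremum over $g$.

For (c), uniformly in $g$,
$$0\le R_F^g(s)-s\,g(1-F(\infty))\le1+\int_{-1}^{s-1}\omega(F(\infty)-F(t))\,dt=o(s).$$

For (d), Helly's selection theorem gives a subsequential limit $F$. Dominated convergence yields $R_F^g\le B_\gamma$ at continuity points of $F$, and right-continuity extends this to all points.

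For (e), we may assume $s>0$. The strategy $G=\min\{F,F(s-)\}$ agrees with $F$ before $s$ and is continuous at $s$, so $R_G(s)=B_\gamma(s)$. By (4) and (5),
$$0\ge R_F(s)-R_G(s)\ge\big(F(s)-F(s-)\big)\int_{s-1}^s\big[1-\omega(F(s-)-F(t))\big]\,dt .$$
The integral is positive, so there is no jump. ∎

Buying at time $1$ is $1$-feasible, so $\gamma^*\le1$. By (d), $\gamma^*$ is attained. Also $\gamma^*>0$. Indeed, since $\rho\ge\mathbb E$ and $K\ge\min\{s,1\}$, a $0$-feasible strategy would need both $X>1/2$ almost surely (at $s=1/2$) and $X=0$ almost surely (at $s=2$).

**Lemma 4.2.** *For $\gamma\ge\gamma^*$, there is a pointwise greatest $\gamma$-feasible strategy $\bar F$, and it is $\gamma$-tight.*

*Proof.* By Lemma 4.1(a) with $\eta=0$, the maximum of two feasible strategies is feasible. By (d), some feasible $\bar F$ maximizes $\int_0^\infty e^{-t}F(t)\,dt$. For every feasible $F$, we then have $\max\{F,\bar F\}=\bar F$ almost everywhere, and hence everywhere by right-continuity.

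Suppose that $p=\bar F(s_0)<1$ and $R_{\bar F}(s_0)<B_\gamma(s_0)$. Put
$$G=\min\{\bar F,p\},\qquad f=R_G-B_\gamma,\qquad s_1=\inf\{s:\bar F(s)>p\}\in[s_0,\infty].$$
Then $f(s_0)<0$, and $f$ is convex on $[s_0,\infty)$ by (b). We claim that some $\eta\in(0,1-p]$ satisfies
$$f(s)+\omega(\eta)\le0\quad\text{whenever }s\ge s_0\text{ and }\bar F(s)<p+\eta.\tag{6}$$

If $s_1=\infty$, then $G=\bar F$. So $f$ is convex and nonpositive on a half-line, hence nonincreasing, and any small $\eta$ works.

If $s_1<\infty$, evaluate (5) at $s_1+1$. The first integral is the same for $G$ and $\bar F$, and the second vanishes for $G$. Thus $f(s_1+1)\le0$. By convexity, $f$ has a negative supremum on $[s_0,s_1+\frac12]$. Any small $\eta$ with $p+\eta\le\bar F(s_1+\frac12)$ now gives (6).

Consider the strategy $\max\{\bar F,(p+\eta)\mathbf 1_{[s_0,\infty)}\}$. Where it equals $\bar F$, it meets the constraint by (a). Elsewhere its risk is at most $R_G+\omega(\eta)\le B_\gamma$, by (a) and (6). This contradicts the maximality of $\bar F$.

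So $R_{\bar F}=B_\gamma$ wherever $\bar F<1$. If $\bar F$ had a jump, then $\bar F<1$ before it, and (e) would give a contradiction. ∎

**Lemma 4.3.** *Let $G$ be a continuous strategy, and let $S>0$ satisfy $G(S-1)<1$. There are $L,\zeta>0$ with the following property. If $\eta>0$, $s\in[0,S]$, and a strategy $F$ satisfies $F(t)\ge G(t)-\eta e^{Lt}$ on $[0,s]$ with equality at $s$, then $R_F(s)\le R_G(s)-\zeta\eta$.*

*Proof.* By uniform continuity, choose $\ell\in(0,1]$ with $\omega(G(s)-G(s-\ell))\le\frac12$ for all $s\le S$. Let $\Lambda=1/(1-G(S-1))$. The assumed inequality also holds for $t<0$, so for all $t\le s$,
$$0\le F(s)-F(t)\le G(s)-G(t)-\eta(e^{Ls}-e^{Lt}).$$
Replace $G$ by $F$ in (5) and apply (4). The second integrand does not increase anywhere, and its integral over $[s-\ell,s]$ falls by at least $\frac12\eta e^{Ls}(\ell-1/L)$. The first integral rises by at most $\Lambda\eta e^{Ls}/L$. Both bounds are uniform in $g$, so we may take $L=(4\Lambda+2)/\ell$ and $\zeta=\ell/4$. ∎

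Now fix $\gamma\ge\gamma^*$, and let $\bar F$ be as in Lemma 4.2.

**Step 1: $\bar F$ is the only tight strategy.** Every tight strategy is feasible: if it first reaches $1$ at time $\theta$, its risk equals $B_\gamma(\theta)$ there by continuity, and is constant afterwards by Lemma 4.1(b). This also shows that no tight strategy exists below $\gamma^*$.

Let $F$ be $\gamma$-tight, so that $F\le\bar F$. Take $S>0$ with $\bar F(S)<1$, and take $L$ from Lemma 4.3 with $G=\bar F$. If $\eta=\max_{t\in[0,S]}e^{-Lt}(\bar F(t)-F(t))$ were positive, the lemma would give $R_F<B_\gamma$ at a maximizer, contradicting tightness. Thus $F=\bar F$ wherever $\bar F<1$. Continuity and monotonicity give equality everywhere.

**Step 2: if $\bar F$ reaches $1$, then $\gamma>\gamma^*$.** Let $\theta\in(0,\infty)$ be the first time it does so. Take $L,\zeta$ from Lemma 4.3 with $G=\bar F$ and $S=\theta$. Choose $\eta>0$ so small that $\eta e^{L\theta}<1$ and that $\gamma'=\gamma-\zeta\eta/\theta$ satisfies $\omega(\eta e^{L\theta})\le\beta\gamma'$. Define the continuous strategy
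$$F(s)=\max_{0\le t\le s}\big(\bar F(t)-\eta e^{Lt}\big)^+.$$
The set $A=\{0\}\cup\{s\ge0:F(s)=\bar F(s)-\eta e^{Ls}\}$ is closed and contained in $[0,\theta]$. We have $R_F(0)=0$. At the other points of $A$, Lemma 4.3 gives $R_F\le B_\gamma-\zeta\eta\le B_{\gamma'}$.

The function $F$ is constant on the closure of each component of $[0,\infty)\setminus A$. On a bounded component, $R_F-B_{\gamma'}$ is convex and nonpositive at both ends, hence nonpositive throughout. On the unbounded component, $F\ge1-\eta e^{L\theta}$, so $R_F$ grows at rate at most $\beta\gamma'$, while $B_{\gamma'}$ grows at least that fast. Hence $F$ is $\gamma'$-feasible, and $\gamma^*\le\gamma'<\gamma$.

**Step 3: if $\bar F$ never reaches $1$, it is the only $\gamma$-feasible strategy.** In this case $R_{\bar F}=B_\gamma$ everywhere. Since $1+\gamma=R_{\bar F}(1)\le2$, we have $b:=\beta\gamma<1$. Lemma 4.1(c) gives $\omega(1-\bar F(\infty))=b$. Choose $t_0\geq 0$ with $\omega(1-\bar F(t_0))\le(1+b)/2$.

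Let $F$ be $\gamma$-feasible and put $Z=\bar F-F\ge0$. For $s\ge t_0+1$, (4) and (5) give
$$0\ge R_F(s)-R_{\bar F}(s)\ge\frac{1-b}2\int_{t_0}^{s-1}Z(t)\,dt-\omega\big(\bar F(s)-\bar F(s-1)\big).$$
Letting $s\to\infty$ and using right-continuity shows that $Z=0$ on $[t_0,\infty)$.

Let $s\ge0$ be the least point such that $Z=0$ on $[s,\infty)$. Since $F(s)=\bar F(s)$,
$$0\ge R_F(s)-R_{\bar F}(s)\ge\int_{s-1}^s\big[1-\omega(\bar F(s)-\bar F(t))\big]Z(t)\,dt .$$
The bracket is positive for $t$ near $s$, so $Z$ vanishes just to the left of $s$. This forces $s=0$, that is, $F=\bar F$.

In particular, a $\gamma^*$-feasible strategy must equal $\bar F$. Then $B_\gamma=R_{\bar F}\le B_{\gamma^*}$, so $\gamma=\gamma^*$.

**Conclusion.** These steps prove parts 1 and 2 and the uniqueness of the optimum, and they show that $R_{F^*}=B_{\gamma^*}$. Conversely, suppose $R_F=B_\gamma$ everywhere. By Lemma 4.1(e), $F$ is tight. Since $\gamma\ge\gamma^*>0$, the function $R_F$ is unbounded, so $F$ never reaches $1$. Hence $\gamma=\gamma^*$ and $F=F^*$. ∎

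### 4.2 Proof of Theorem 3.2

Fix $\delta$, and write $q=1-\delta$, $r=\delta/q$, $\gamma=\gamma^*$ and $b=\beta\gamma$. Put
$$H=F^*/q,\qquad \Delta(s)=H(s)-H(s-1),\qquad D(s)=B_\gamma(s)-s.$$
We show that $H$ follows the three phases. By Theorem 3.1 and (5), for all $s\ge0$,
$$E(s):=\int_{s-1}^s\min\{H(s)-H(t),1\}\,dt=D(s)+\int_{-1}^{s-1}(H(t)-r)^+dt.\tag{7}$$
Since $H$ is continuous, $\gamma=E(1)<1$. Lemma 4.1(c) gives $H(\infty)=1+r-b>r$, so the mass at infinity is $qb$.

**The end of the support.** Let $\sigma=1+\max\{t:H(t)\le r\}$. Then $\sigma\in[1,\infty)$ and $H(\sigma-1)=r$. For $s\ge\sigma$, the truncation at $1$ in (7) is inactive, and the equation reads
$$H(s)-r-\int_{\sigma-1}^s(H(t)-r)\,dt=D(s).$$
So $H'=H-(1+r-b)$ on $(\sigma,\infty)$. The only bounded solution is constant. Therefore $H$ is constant on $[\sigma,\infty)$, and
$$H(\sigma)+b=1/q,\qquad\Delta(\sigma)=1-b.\tag{8}$$
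On $[0,\sigma]$, equation (7) is simply $E=D$. From $0<E(\sigma)=\gamma-(1-b)(\sigma-1)$ we obtain $\sigma<1+\gamma/(1-b)$.

**Differentiation.** Let $w(s)$ be the length of $\{t\in[s-1,s]:H(s)-H(t)<1\}$. For $s\le\sigma$ we have $1\ge w(s)\ge1-E(s)\ge1-\gamma$. As $s'\downarrow s$, splitting off the two end intervals and applying dominated convergence on $[s'-1,s]$ gives
$$E(s')-E(s)=\big(H(s')-H(s)\big)\big(w(s)+o(1)\big)-(s'-s)\big(\min\{\Delta(s),1\}+o(1)\big).$$
Thus $H$ has a right derivative on $[0,\sigma)$, namely
$$h(s)=\frac{D'(s+)+\min\{\Delta(s),1\}}{w(s)}\le\frac2{1-\gamma}.\tag{9}$$
Here $D'(s+)$ is $\gamma$ for $s<1$ and $b-1$ for $s\ge1$. In particular, $H$ is Lipschitz.

**Phases 1 and 2.** Let $\tau=\min\{s\ge1:\Delta(s)\le1\}$. By (8), $\tau\le\sigma$. By (9), $h\ge\gamma$ on $[0,1)$ and $h\ge b$ on $[1,\tau)$. So $H$ has a Lipschitz inverse $\phi$ on $[0,H(\tau)]$.

While $s<1$ and $H(s)<1$, equation (9) says $h=\gamma+H$, which is Phase 1. If $\gamma\le1/(e-1)$, then $H(1)\le1$ and $\tau=1$.

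Otherwise, $H$ reaches $1$ at time $\log(1+1/\gamma)<1$, and we have $\tau>1$ and $\Delta(\tau)=1$. For $s\in[\log(1+1/\gamma),\tau)$, we have $\Delta(s)\ge1$ and $w(s)=s-\phi(H(s)-1)<1$. The expression $s-\phi(H(s)-1)$ equals $1$ at $s=\tau$. So (9) becomes (1), with the stated stopping rule.

In both cases, $h$ is right-continuous and strictly greater than $b$ on $[0,\tau)$.

**Phase 3.** Let $s_1$ be the largest point of $[\tau,\sigma]$ such that $\Delta$ is strictly decreasing on $[\tau,s_1]$. For $s\in[\tau,s_1]$ and $t\in(s-1,s]$, we have $H(s)-H(t)<1$. For $s>\tau$ this holds because $\Delta(s)<1$, and for $s=\tau$ because $H$ is strictly increasing on $[0,\tau]$. So $w=1$ on $[\tau,s_1]$, and $w(s)\to1$ as $s\downarrow s_1$.

Suppose $s_1<\sigma$. By (9), $h=\Delta-(1-b)$ on $[\tau,s_1]$, so $h$ is strictly decreasing and at most $b$ there. Hence $h(s_1-1)>h(s_1)$. Since $h$ is right-continuous at both points, the right derivative $h(s)-h(s-1)$ of $\Delta$ is negative just beyond $s_1$. This contradicts the choice of $s_1$.

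Therefore $s_1=\sigma$, and (2) holds on $[\tau,\sigma)$. By (8), its right side is positive before $\sigma$ and vanishes at $\sigma$. This gives Phase 3 and the claimed support. Since $H(\sigma-1)=r$, we have $\sigma>1$ exactly when $\delta>0$.

**The case $\gamma\le1/(e-1)$.** Put $t^*=e-1+\beta-1/\gamma\le\beta$. The right side of (2) at $s=1$ is $\gamma t^*$, so $t^*\ge0$. Differentiating (2) gives $h'(1+t)=h(1+t)-\gamma e^t$ for $0<t<\min\{1,\sigma-1\}$. Hence $h(1+t)=\gamma(t^*-t)e^t$. It follows that $\sigma=1+t^*$ and
$$r=H(t^*)=\gamma\big(e^{\,e-1+\beta-1/\gamma}-1\big)\le1.\tag{10}$$
When $\delta=0$, we have $\tau=\sigma=1$, so this case applies and $\gamma^*=\gamma_0$.

**The bijection.** The phases determine $H$ uniquely from $(\beta,\gamma)$, because on each successive unit interval they are linear ordinary differential equations. So the construction terminates at $\gamma^*(\delta)$, and (8) gives $M(\gamma^*(\delta))=1/(1-\delta)$. In particular, $\delta\mapsto\gamma^*(\delta)$ is injective.

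For $\delta<\delta'$ and nonnegative costs,
$$\mathrm{CVaR}_\delta\le\mathrm{CVaR}_{\delta'}\le\tfrac{1-\delta}{1-\delta'}\,\mathrm{CVaR}_\delta .$$
So $\gamma^*$ is continuous and nondecreasing in $\delta$. By (8) and (9), $1/q\le1+2\sigma/(1-\gamma^*)$, where $\sigma<1+1/(1-\beta)$. Hence $\gamma^*\to1$ as $\delta\to1$. Thus $\gamma^*$ is a continuous increasing bijection from $[0,1)$ onto $[\gamma_0,1)$, which proves termination and the claims about $M$.

By (10), $\gamma^*=1/(e-1)$ corresponds to $\delta=(e^\beta-1)/(e^\beta+e-2)$. For positive $\delta$ up to this value, put $k=1/r$. Then (10) rearranges to $(k+1/\gamma)e^{k+1/\gamma}=ke^{k+e-1+\beta}$, which gives (3). ∎

### 4.3 Proof of Theorem 3.3

Keep the notation above and put $\varepsilon=1-\gamma$, so that $2-\beta-\alpha^*=(1-\beta)\varepsilon$. The constants in $\asymp$ and $O(\cdot)$ are absolute unless subscripted. We first prove
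$$\varepsilon\asymp e^{-\kappa(b)/q}.\tag{11}$$
If $\gamma\le1/(e-1)$, both sides are of order one by (10). So assume $\gamma>1/(e-1)$.

Let $\psi$ be the right derivative of $\phi$, and put $u_1=H(1)$ and $u_2=H(\tau)$. On $[0,1)$ we have $\psi(u)=1/(\gamma+u)\asymp1$. On $[1,u_2)$, equation (1) says
$$a(u)\psi(u)=\int_{u-1}^u\psi(v)\,dv.\tag{12}$$
Two locally bounded solutions of (12) that are ordered on a unit interval remain ordered afterwards. This follows from Gronwall's inequality, applied to the positive part of their difference.

**Before the break-even time.** Let $\mu$ solve $(e^\mu-1)/\mu=1+\gamma$. Then $\frac12<\mu<c$. Also $c-\mu\le2\varepsilon$, since $(e^x-1)/x$ has derivative at least $\frac12$ for $x>0$.

The function $e^{-\mu u}$ solves (12) with $a=1+\gamma$, so comparison gives $\psi(u)\asymp e^{-\mu u}$ on $[0,u_1)$. For $s\le1$ with $u=H(s)\ge1$, a change of variables then gives
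$$1-\gamma s=1-E(s)=\int_{u-1}^u(1-u+v)\psi(v)\,dv\asymp e^{-\mu u}.\tag{13}$$
Take $s=1$. Since $\varepsilon\log(1/\varepsilon)$ is bounded,
$$u_1=\frac{\log(1/\varepsilon)}c+O(1),\qquad\psi\asymp\varepsilon\ \text{ on }[u_1-1,u_1).$$

**After the break-even time.** Let $\nu=\nu(b)$. The function $e^{\nu u}$ solves (12) with $a=b$. For an absolute constant $A\ge1$, the bounds
$$A^{-1}\varepsilon\,e^{\nu(u-u_1)}\le\psi(u)\le A\,\varepsilon\,e^{\nu(u-u_1+1)}$$
hold on $[u_1-1,u_1)$, and hence on $[u_1-1,u_2)$ by comparison. The stopping rule is $\int_{u_2-1}^{u_2}\psi=1$. It gives
$$A^{-1}\varepsilon e^{\nu(u_2-u_1-1)}\le1\le A\varepsilon e^{\nu(u_2-u_1+1)},$$
and therefore
$$u_2-u_1=\frac{\log(1/\varepsilon)}\nu+O(1+1/\nu).$$

**The last phase.** Here $h\le b$, so $0\le H(\sigma)-u_2\le b(\sigma-1)\le b/(1-b)\le2/\nu$. The final inequality is equivalent to $\tanh(\nu/2)\le\nu/2$.

Adding the three contributions and using (8), we get
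$$\frac1q=\frac{\log(1/\varepsilon)}{\kappa(b)}+O(1+1/\nu).$$
Since $\kappa(b)(1+1/\nu)\le c+1$, this proves (11).

The function $\kappa$ is smooth and decreasing on $[\beta\gamma_0,\beta]$, so $0\le\kappa(b)-\kappa(\beta)=O_\beta(\varepsilon)$. By (11), $\varepsilon/q=O(e^{-\kappa(\beta)/q}/q)=O_\beta(1)$. Replacing $\kappa(b)$ by $\kappa(\beta)$ in (11) thus costs only a factor depending on $\beta$. This proves the first statement.

**Restricted strategies.** Now let $F$ be any $\gamma$-feasible strategy supported on $[0,1]\cup\{\infty\}$, and put $\varepsilon=1-\gamma$. We may assume $\gamma<1$ and $r\ge1$, since the claim is otherwise trivial.

Lemma 4.1(c) gives $\omega(1-F(1))\le\beta\gamma<1$, so $F_\gamma(1)\ge F(1)>\delta$. Let $H=F_\gamma/q$. Let $s$ be the smaller of $1$ and the first time $F_\gamma$ reaches $1$. Then $H(s)>r\ge1$, and tightness gives $E(t)=\gamma t$ on $[0,s]$.

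On $[0,s]$, our derivation of Phases 1 and 2 used only this identity and continuity. So $\gamma>1/(e-1)$, and (13) holds at $s$. Since $1-\gamma s\ge\varepsilon$,
$$1/q-1=r<H(s)\le\log(1/\varepsilon)/c+O(1).$$
Hence $\varepsilon=O(e^{-c/q})$. ∎

### 4.4 Proof of Theorem 3.4

**Lower bound.** Let $X'$ be the purchase time of an $\alpha$-robust algorithm given prediction $y$. By Theorem 3.1, $X'$ is stochastically at least $X$. Therefore
$$\mathbb E[K(X',y)]\ge\mathbb E[\min\{1+X',y\}]\ge\mathbb E[\min\{1+X,y\}].$$

**Consistency.** Assume $\gamma-1/\gamma\ge1-\beta$, so that $\gamma>1$. If $s\le1$ and $F_\gamma(s)<1$, then $(1+\gamma)s=R_{F_\gamma}(s)\le1+s$. Hence $X\le1/\gamma$ almost surely.

Put $x_1=1+1/\gamma$, and let $X'$ be the purchase time of the stated algorithm. If $X\le y-1$, then $K(X',y)=1+X$. Otherwise $y<1+X\le x_1$, so $K(X',y)=y$. In both cases $K(X',y)=\min\{1+X,y\}$, which matches the lower bound.

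**Robustness.** There are three ranges of durations.

- For $s\le1$, $K(X',s)$ equals either $K(X,s)$ or $s$, and $s\le K(X,s)$. Its risk is thus at most $R_{F_\gamma}(s)\le B_\gamma(s)$.
- For $1<s<x_1$, we have $K(X',s)\le x_1\le1+\gamma\le B_\gamma(s)$.
- For $s\ge x_1$, we have $K(X',s)\le2+1/\gamma\le1+\gamma+\beta=B_\gamma(x_1)\le B_\gamma(s)$.

**Asymptotics.** We have $C_\gamma(y)=1$ for $y\le1$. For $z\ge0$,
$$C_\gamma(1+z)=1+(1-\beta)\,\frac{\mathbb E[\min\{X,z\}]}{1+\beta z}.$$
So $\sup_yC_\gamma(y)-1$ lies between $(1-\beta)\mathbb E[X]/(1+\beta/\gamma)$ and $(1-\beta)\mathbb E[X]$.

For $s\le1/\gamma$, we have $(1-1/\gamma)\mathbf 1_{X\le s}\le K(X,s)-s\le\mathbf 1_{X\le s}$. Up to the time at which $F_\gamma$ reaches $1$, tightness therefore gives
$$(1-1/\gamma)\,\omega(F_\gamma(s))\le\gamma s\le\omega(F_\gamma(s)).$$
Substitute $s=X$ and take expectations. Since $F_\gamma$ is continuous and $X$ is finite, $F_\gamma(X)$ is uniform on $[0,1]$. Hence $\gamma\,\mathbb E[X]\to\int_0^1\omega(u)\,du$ as $\gamma\to\infty$. The claim follows from $\gamma=(\alpha-1)/(1-\beta)$. ∎
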